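\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{From Pacing to Convergence: A Short Proof for Proportional Response with Substitute Quasi-CES Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Cheung, Leonardos, Piliouras and Sridhar that their \emph{proportional response (PR)} protocol converges, from every positive initial spending, to the set of equilibria of a Fisher market with quasi-CES utilities and parameters $\rho_i\in(0,1]$. The original proof identifies the protocol with mirror descent on a Shmyrev-type convex program. We observe instead that, in terms of \emph{pacing multipliers}, the update rule and the equilibrium spending are given by the same formula. Dividing one by the other and using $\ln z\le z-1$ shows that a Kullback--Leibler potential drops in each round by at least the sum of three non-negative gaps, whose vanishing forces an equilibrium. The argument imports no convergence theorem. It also shows that the spending converges to a single equilibrium, even when there are many.
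\end{abstract}

\section{Introduction}\label{sec:intro}

A miner who can work on several blockchains must decide how much capital to commit and how to divide it among them. Whether these decentralized decisions settle down is a basic question about the stability of mining. Cheung, Leonardos, Piliouras and Sridhar \cite{CLPS21} study it for small miners, whom they model as buyers in a Fisher market with \emph{quasi-constant elasticity of substitution (quasi-CES)} utilities. Their main theoretical result \cite[Theorem~9]{CLPS21} is that a \emph{Proportional Response (PR)} protocol converges to the set of market equilibria.

What sets this market apart from the classical one is that money has value. A miner may spend all, some or none of her budget, and her total spending changes from round to round. The proof in \cite{CLPS21} deals with this by constructing a convex program over spending, bounding the Bregman divergence of its objective, and solving a mirror descent step to recover the protocol. We know of no other proof that covers quasi-CES utilities.

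\paragraph{Model and contribution}
We reprove the theorem for the same protocol and the same range of parameters: arbitrary positive budgets, miner-specific $\rho_i\in(0,1]$ and any positive initial spending (Theorem~\ref{thm:main}). The proof rests on one observation. In equilibrium, each miner scales her values by a multiplier in $(0,1]$, which is below $1$ only if her budget is exhausted (Lemma~\ref{lem:pacing}). The maximum that appears in the PR rule is a multiplier of the same kind. The update and the equilibrium can therefore be compared directly, one miner at a time. This gives a single inequality (Lemma~\ref{lem:descent}), from which we read off both that every limit point is an equilibrium and that there is only one limit point.

\paragraph{Other Related Works}
The mirror descent view of PR is due to Birnbaum, Devanur and Xiao \cite{BDX11}. It was extended to CES utilities in \cite{CCT18}, to quasi-linear utilities in \cite{GK20,CLP21}, and recently to capped public goods in \cite{AK26}. We return to the earlier method of Zhang \cite{Zha11}, who used the Kullback--Leibler (KL) divergence from an equilibrium as a potential. That method has been carried to exchange economies \cite{BDR21}, auto-bidding \cite{LT24} and gross substitutes utilities \cite{CCT25}. In these four works, buyers derive no utility from unspent money, so their results do not cover the present market.

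We borrow several ingredients. The weights $1/\rho_i$ in the potential appear in \cite{CCT18,CLPS21}. Summing buyer-by-buyer bounds by means of market clearing follows \cite{CCT25}. An AM--GM estimate for a changing total spending is used in \cite{BDR21}, and re-centering the potential at a limit point is standard \cite{BDR21,LT24}. Pacing multipliers are a known description of quasi-linear equilibria \cite{Con22}, and our existence proof is the Eisenberg--Gale argument \cite{EG59}, adapted to buyers who value money (cf.\ \cite{Col17}). Our contribution is Lemma~\ref{lem:descent} and its derivation from the paced form of the update.

\paragraph{Outline}
Section~\ref{sec:model} describes the market and its equilibria. Section~\ref{sec:dynamics} states the theorem and the key inequality, and compares the two proofs. Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:existence} proves that an equilibrium exists, and Appendix~\ref{app:convergence} contains the convergence proof.

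\section{Allocation of Mining Resources: Market Model}\label{sec:model}

\subsection{Model and Market Equilibria}

Let $N$ be a finite set of miners and $M$ a finite set of coins, each with one unit of rewards to distribute. Miner $i$ has a budget $K_i>0$ and a parameter $\rho_i\in(0,1]$, and values a bundle $y\in\mathbb{R}^M_{\ge0}$ at
\[
V_i(y):=\Big(\sum_{k\in M}(a_{ik}y_k)^{\rho_i}\Big)^{1/\rho_i}.
\]
Here $a_{ik}\ge0$ and, as usual, every row and every column of $(a_{ik})$ has a positive entry. The function $V_i$ is concave and homogeneous of degree one, hence superadditive.

A \emph{spending profile} $b=(b_{ik})\ge0$ determines each miner's total spending, the prices and, if the prices are positive, the bundles:
\[
q_i:=\sum_{k}b_{ik},\qquad p_k:=\sum_i b_{ik},\qquad x_{ik}:=b_{ik}/p_k .
\]
It is \emph{feasible} if $q_i\le K_i$ for all $i$. Superscripts carry over from $b$ to $q$, $p$ and $x$.

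\begin{definition}[Market Equilibrium]
A bundle is \emph{optimal} for miner $i$ at prices $p>0$ if it maximizes her quasi-CES utility $V_i(y)-p\cdot y$ subject to $y\ge0$ and $p\cdot y\le K_i$. A feasible profile $b$ is an \emph{equilibrium} if $p>0$ and each $x_i$ is optimal for miner $i$ at $p$.
\end{definition}

\subsection{Optimal Bundles and Pacing Multipliers}

The following facts are standard, and we prove them for completeness. The first concerns a single miner, whose index we omit.

\begin{lemma}\label{lem:pacing}
Let $p>0$. A bundle $x$ of cost $q=p\cdot x\le K$ is optimal if and only if there is a multiplier $\beta\in(0,1]$ such that
\[
\textup{(E1)}\ \ \beta V(y)\le p\cdot y\ \text{ for all }y\ge0,\qquad
\textup{(E2)}\ \ \beta V(x)=q,\qquad
\textup{(E3)}\ \ \beta=1\text{ or }q=K .
\]
In that case, the spending $b_k=p_kx_k$ satisfies
\begin{equation}\label{eq:fixed}
b_k=q^{1-\rho}(\beta a_kx_k)^{\rho}\qquad\text{whenever }b_k>0 .
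\end{equation}
\end{lemma}

\begin{proof}
Under (E1), every affordable $y$ satisfies
\[
V(y)-p\cdot y\le(1/\beta-1)\,p\cdot y\le(1/\beta-1)K,
\]
and (E2) and (E3) say exactly that both inequalities are tight at $y=x$. This proves sufficiency. For necessity, take the largest $\beta\le1$ that satisfies (E1). The upper bound is then attained: by $y=0$ if $\beta=1$, and otherwise by a maximizer of $V(y)/(p\cdot y)$ scaled to cost $K$. So an optimal $x$ attains it too.

Finally, $x$ maximizes $\beta V(y)-p\cdot y$ over all $y\ge0$, by (E1) and (E2). If $x_k>0$, then $V(x)=q/\beta>0$, and differentiating in $y_k$ gives $p_k=\beta V(x)^{1-\rho}a_k^\rho x_k^{\rho-1}$. Multiplying by $x_k$ and using (E2) yields \eqref{eq:fixed}.
\end{proof}

\begin{lemma}\label{lem:existence}
The market has an equilibrium.
\end{lemma}

\section{From Pacing to Convergence}\label{sec:dynamics}

\subsection{Proportional Response Dynamics and Equilibrium Spending}

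Let $u_{ik}:=(a_{ik}x_{ik})^{\rho_i}$ and $u_i:=\sum_ku_{ik}=V_i(x_i)^{\rho_i}$. The protocol of \cite{CLPS21} is $b^{t+1}:=(b^t)^+$, where\footnote{In Algorithm~1 of \cite{CLPS21}, our $a_{ik}$, $p_k$ and $q_i$ are written $v_k/c_{ik}$, $X_k$ and $K_i-w_i$, so that $v_{ik}b_{ik}$ there equals $a_{ik}x_{ik}$. In Appendix~B of that paper, the coefficient $v_{ij}$ is our $a_{ij}^{\rho_i}$.}
\begin{equation}\label{eq:pr}
b^+_{ik}:=K_i\cdot\frac{u_{ik}}{\max\{u_i,\;K_iq_i^{\rho_i-1}\}}.\tag{PR}
\end{equation}
Call $b$ \emph{admissible} if $b_{ik}>0$ whenever $a_{ik}>0$. For such $b$, all $p_k$, $q_i$ and $u_i$ are positive, and $b^+$ is admissible and feasible. The dynamics are thus well defined from any $b^0>0$.

\begin{theorem}[Convergence of Proportional Response]\label{thm:main}
In the market of Section~\ref{sec:model}, with any parameters $\rho_i\in(0,1]$ and any initial spending $b^0>0$, the sequence $b^t$ generated by \eqref{eq:pr} converges to an equilibrium. In particular, it converges to the set of equilibria, as stated in \cite[Theorem~9]{CLPS21}.
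\end{theorem}

\subsection{The Paced Update and the Three Gaps}

Define $\beta_i\in(0,1]$ by $\beta_i^{\rho_i}:=\min\{1,\,K_iq_i^{\rho_i-1}/u_i\}$. Then \eqref{eq:pr} reads
\begin{equation}\label{eq:paced}
b^+_{ik}=q_i^{1-\rho_i}(\beta_ia_{ik}x_{ik})^{\rho_i},\qquad\text{with }\beta_i=1\text{ or }q_i^+=K_i .
\end{equation}
This has the same form as \eqref{eq:fixed} and (E3). To compare the two, we use the KL divergence
\[
\KL(r\|z):=\sum_k\Big(r_k\ln\frac{r_k}{z_k}-r_k+z_k\Big)
\]
of non-negative vectors, in which a term with $r_k=0$ equals $z_k$. Each term is continuous in $z_k$, vanishes at $z_k=r_k$, and increases strictly as $z_k$ moves away from $r_k$. Hence $\KL\ge0$ and
\begin{equation}\label{eq:kl}
\KL(r\|z^t)\to0\quad\text{if and only if}\quad z^t\to r .
\end{equation}

\begin{lemma}\label{lem:descent}
Let $b^*$ be an equilibrium with multipliers $\beta_i^*$ as in Lemma~\ref{lem:pacing}, and let $\Phi(b):=\sum_i\KL(b_i^*\|b_i)/\rho_i$. For every admissible $b$, the value $\Phi(b)$ is finite and
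\begin{equation}\label{eq:descent}
\Phi(b)-\Phi(b^+)\ \ge\ \KL(p^*\|p)+\sum_i\big[p^*\cdot x_i-\beta_i^*V_i(x_i)\big]+\sum_i(K_i-q_i^+)\ln\frac1{\beta_i^*}\,.
\end{equation}
\end{lemma}

Every summand on the right is non-negative, by (E1) and the feasibility of $b^+$. The first gap measures the error in the prices. The second and third measure the failure of (E2) and (E3). Since $\Phi\ge0$, all three must tend to zero, and Theorem~\ref{thm:main} follows in a few lines (Appendix~\ref{app:convergence}).

\begin{remark}
Summing \eqref{eq:descent} over the rounds and using the convexity of $\KL(p^*\|\cdot)$ gives a rate for the average prices: $\KL\big(p^*\,\big\|\,\frac1T\sum_{t<T}p^t\big)\le\Phi(b^0)/T$.
\end{remark}

\subsection{Comparing the two Proofs: Mirror Descent vs Pacing}

The proof in \cite[Appendix~B]{CLPS21} has five parts:
\begin{enumerate}
\item a Shmyrev-type program, whose optimality conditions are matched with the equilibrium conditions (Lemma~11 there);
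\item the monotonicity of the KL divergence under aggregation (Lemma~14);
\item a two-sided bound on the Bregman divergence of the objective (Lemma~13);
\item an imported convergence theorem for mirror descent (Theorem~12);
\item the solution of the constrained mirror descent step, which identifies it with \eqref{eq:pr}.
\end{enumerate}
Here, the standard Lemmas~\ref{lem:pacing} and~\ref{lem:existence} take the place of the first part. The other four are replaced by Lemma~\ref{lem:descent}, whose proof consists of two applications of $\ln z\le z-1$ and one sign check. The dynamics are never related to an optimization problem.

The direct proof also treats $\rho_i=1$ and $\rho_i<1$ together, and it does not need the equilibrium spending to be positive. The latter can fail for any choice of the $\rho_i$: with one coin and two miners with values $2$ and $1$ and budgets $K_1=K_2=2$, the only equilibrium is $b^*=(2,0)$. On the other hand, mirror descent gives an $O(1/T)$ bound on its objective at the last iterate. That bound is not part of the theorem, and we do not rederive it.

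\section{Conclusions}\label{sec:conclusions}

We proved that proportional response converges to a single equilibrium in quasi-CES Fisher markets with $\rho_i\in(0,1]$, from any positive initial spending. Once the budget cap is written as a pacing multiplier, its effect on the potential has a definite sign. Zhang's direct method then extends to miners who may keep their money.

\appendix

\section{Omitted Proof from Section~\ref{sec:model}}\label{app:existence}

\begin{proof}[Proof of Lemma~\ref{lem:existence}]
Let $\phi_i$ be an antiderivative of $z\mapsto K_i/\max\{z,K_i\}$. By compactness, some $x$ maximizes $W(x):=\sum_i\phi_i(V_i(x_i))$ subject to $x\ge0$ and $\sum_ix_{ik}=1$ for all $k$. Put $\beta_i:=\phi_i'(V_i(x_i))\in(0,1]$. Each $V_i$ is smooth as a function of the coordinates that are positive in $x_i$. All miners with $x_{ik}>0$ have the same marginal value $\beta_i\,\partial_kV_i(x_i)$, since otherwise a small transfer of coin $k$ would increase $W$. Call this value $p_k$.

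Fix a miner $i$ and a bundle $y\ge0$. Taking $\varepsilon y_k$ of each coin $k$ from one of its holders lowers $W$ by $\varepsilon\,p\cdot y+o(\varepsilon)$. Giving the collected bundle $\varepsilon y$ to miner $i$ then raises $W$ by at least $\varepsilon\beta_iV_i(y)+o(\varepsilon)$, because $V_i$ is superadditive. The maximality of $x$ yields (E1). In particular, $p_k\ge\max_i\beta_ia_{ik}>0$. By Euler's identity for homogeneous functions,
\[
p\cdot x_i=\beta_iV_i(x_i)=\min\{V_i(x_i),K_i\},
\]
which gives the budget constraint, (E2) and (E3). By Lemma~\ref{lem:pacing}, the profile $b_{ik}:=p_kx_{ik}$ is an equilibrium.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:dynamics}: Convergence of the Dynamics}\label{app:convergence}

We first bound the decrease of the potential for one miner and sum over the miners. We then pass to the limit.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
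By \eqref{eq:fixed}, $b^*_{ik}>0$ implies $a_{ik}>0$, so $\Phi$ is finite on admissible profiles. Fix a miner and omit her index. Her contribution to $\Phi(b)-\Phi(b^+)$ is
\[
\Delta=\frac1\rho\sum_kb_k^*\ln\frac{b_k^+}{b_k}+\frac{q-q^+}{\rho},
\]
where sums that involve $b_k^*$ run over the coins with $b_k^*>0$. We bound the two terms in turn.

\medskip\noindent\textbf{Division of Spending.}
For $b_k^*>0$, divide \eqref{eq:paced} by equation \eqref{eq:fixed} for $b^*$, and substitute $x_k=b_k/p_k$ and $x_k^*=b_k^*/p_k^*$. The coefficient $a_k$ cancels, and rearranging gives
\[
\frac{b_k^+}{b_k}=\Big(\frac{q\,b_k^*}{q^*b_k}\Big)^{1-\rho}\Big(\frac{\beta\,p_k^*}{\beta^*p_k}\Big)^{\rho}.
\]
The first factor makes a non-negative contribution to $\Delta$, since $\ln z\le z-1$ implies
\[
\sum_kb_k^*\ln\frac{q^*b_k}{q\,b_k^*}\le\sum_k\Big(\frac{q^*b_k}{q}-b_k^*\Big)\le q^*-q^*=0 .
\]
Therefore
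\begin{equation}\label{eq:division}
\frac1\rho\sum_kb_k^*\ln\frac{b_k^+}{b_k}\ \ge\ \sum_kb_k^*\ln\frac{p_k^*}{p_k}+q^*\ln\frac{\beta}{\beta^*}.
\end{equation}
This also holds if $q^*=0$, when both sides vanish.

\medskip\noindent\textbf{Total Spending.}
Summing \eqref{eq:paced} over all coins gives $q^+=q^{1-\rho}(\beta V(x))^\rho$. Taking logarithms and using $\ln z\le z-1$ again,
\[
\rho\ln\frac{\beta^*}{\beta}=(1-\rho)\ln\frac{q}{q^+}+\rho\ln\frac{\beta^*V(x)}{q^+}\ \le\ \frac{(1-\rho)q+\rho\beta^*V(x)}{q^+}-1 .
\]
After multiplication by $q^+/\rho$, this becomes
\begin{equation}\label{eq:total}
\frac{q-q^+}{\rho}\ \ge\ q-\beta^*V(x)-q^+\ln\frac{\beta}{\beta^*}.
\end{equation}

\medskip\noindent\textbf{Budget Cap.}
By \eqref{eq:paced} and (E3), we have $(K-q^+)\ln\beta=0$ and $(K-q^*)\ln\beta^*=0$. Hence
\[
(q^*-q^+)\ln\frac{\beta}{\beta^*}=(K-q^+)\ln\frac1{\beta^*}+(K-q^*)\ln\frac1{\beta},
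\]
and the last term is non-negative. Adding \eqref{eq:division} and \eqref{eq:total} thus gives
\begin{equation}\label{eq:miner}
\Delta\ \ge\ \sum_kb_k^*\ln\frac{p_k^*}{p_k}+q-\beta^*V(x)+(K-q^+)\ln\frac1{\beta^*}.
\end{equation}

\medskip\noindent\textbf{Market Clearing.}
Sum \eqref{eq:miner} over the miners. The first terms add up to $\sum_kp_k^*\ln(p_k^*/p_k)$. Since $\sum_ix_{ik}=1$ for every $k$, the second terms add up to
\[
\sum_iq_i=\sum_kp_k=\sum_k(p_k-p_k^*)+\sum_ip^*\cdot x_i .
\]
Collecting terms yields \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an equilibrium $b^*$ with multipliers $\beta_i^*$ (Lemmas~\ref{lem:existence} and~\ref{lem:pacing}). By Lemma~\ref{lem:descent}, the sequence $\Phi(b^t)\ge0$ is non-increasing. Its decrements tend to zero, and so does every summand on the right of \eqref{eq:descent}. By \eqref{eq:kl}, this means that
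\[
p^t\to p^*,\qquad p^*\cdot x_i^t-\beta_i^*V_i(x_i^t)\to0\ \text{ for all }i,\qquad q_i^t\to K_i\ \text{ whenever }\beta_i^*<1 .
\]
The profiles $b^1,b^2,\dots$ lie in the compact feasible set, so they have a feasible limit point $\bar b$. By the first limit, $\bar b$ has prices $p^*>0$, so (E1) holds with the multipliers $\beta_i^*$. By the other two limits and continuity, $\bar b$ satisfies (E2) and (E3) with the same multipliers. Thus $\bar b$ is an equilibrium, by Lemma~\ref{lem:pacing}.

Now apply Lemma~\ref{lem:descent} with $\bar b$ in place of $b^*$. The resulting potential is non-increasing along $b^t$ and, by \eqref{eq:kl}, tends to zero along a subsequence. It therefore tends to zero, and \eqref{eq:kl} gives $b^t\to\bar b$.
\end{proof}

\end{document}
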